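# (Whimpy) Heterogeneous GPUs Add Up: Forming Virtual Workers for Pipelined and Data Parallel Training at Constant Additive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Training systems such as HetPipe group heterogeneous GPUs into *virtual workers* (VWs), pipeline the model within each VW, and run the VWs in data parallel. In this paper, we ask how much of a cluster can always be put to use in this way. Fix a target stage time, and say that a GPU is *worth* $1/k$ if $k$ copies of it are needed for a pipeline that meets the target. We prove that every cluster of total worth $Z$ can be organized, in polynomial time, into at least $\lfloor Z\rfloor-5$ VWs that all meet the target. The per-layer running times and memory capacities of the GPUs are arbitrary, and each GPU receives one contiguous block of layers. The loss does not depend on the number of GPUs, GPU types or layers, and no guarantee above $Z$ is possible. For a single VW and a divisible model, we show that $n$ GPUs attain the sum of their standalone throughputs within a factor of $2-2^{1-n}$, which is optimal for every $n$.

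## 1 Introduction

A laboratory owns four generations of GPUs. The model it wants to train would run fast enough on two of the newest GPUs, or on four, eight or sixteen of the successively older ones. Of each kind, it owns exactly half the number needed. On paper, four half pipelines make two whole ones. However, one kind of GPU is slow on convolutions, another has little memory, and each would like the model to be cut in different places. It is not evident that the laboratory can build even one pipeline, or that it could do so with a hundred such halves.

Large Deep Neural Network (DNN) models are commonly trained by combining pipelined model parallelism (PMP) with data parallelism (DP). Park et al. [1] brought this combination to heterogeneous clusters. Their system, HetPipe, aggregates GPUs into VWs, including *whimpy* GPUs that cannot train the model alone. The VWs should be equally fast, since a straggler holds back the others. Park et al. identify allocation as a central challenge, compare three hand-designed policies, and find that the choice strongly affects performance.

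Several basic questions remain. Does the capacity of unlike GPUs add up? How much is lost by giving each GPU only one contiguous block of layers? Does the loss grow with the size or variety of the cluster? Can a good allocation be found without searching over subsets and orders of GPUs?

In this paper, we answer these questions. Let $k_j$ be the number of copies of GPU $j$ that a homogeneous pipeline needs in order to meet the target. We give an allocator that always forms at least
$$\Big\lfloor \sum_j \frac1{k_j}\Big\rfloor-5$$
VWs meeting the same target (Theorem 2). Thus, apart from a constant number of VWs in the entire cluster, the GPUs contribute as much as they would among identical copies of themselves.

Our study goes beyond earlier work in three respects. First, it allows unequal GPUs with unrelated per-layer profiles while keeping one stage per GPU. Second, its loss is an absolute constant, so the waste per VW vanishes as the cluster grows. Finally, it determines the exact worst-case price of contiguity within one VW (Theorem 1 and Corollary 1). Section 2.2 gives a closer comparison.

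## 2 Background

### 2.1 Pipeline Execution and Data Parallelism

In PMP, the layers are divided into consecutive *stages*, and one GPU runs the forward and backward passes of each stage [2, 3]. Up to $N_m$ minibatches are in flight at a time. Once the pipeline is full, its slowest stage sets its throughput. The HetPipe partitioner therefore minimizes the largest stage time subject to memory constraints, for a given $N_m$ and a given set of GPUs. DP runs several such pipelines side by side. We fix a target stage time and ask how many pipelines can meet it.

### 2.2 Dividing a Line Among Unequal Parties

Partitioning a model resembles dividing a chore among agents who disagree about which parts are hard. The moving knife of Dubins and Spanier [4] handles equal shares. In our setting, it shows that any $k$ GPUs with $k_j\le k$ form a VW. This can say nothing at all about unequal GPUs. If there are $2^{i-1}$ GPUs with $k_j=2^i$ for each $i=1,\dots,r$, then no such group exists, although the total worth is $r/2$.

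For cakes with unequal shares, Segal-Halevi [5] and Crew, Narayanan and Spirkl [6] obtain proportional divisions with few cuts. However, an agent may receive several pieces.

The question of whether one VW exists is related to Karp's problem on words that contain all permutations of $n$ letters as subsequences [8]. Section 7 shows how such a word yields a cluster with no VW. Kleitman and Kwiatkowski [7] proved that these words have length at least $n^2-O_\epsilon(n^{7/4+\epsilon})$. Their bound concerns $\sum_j k_j$, whereas throughput is governed by $\sum_j 1/k_j$.

**Table 1: Comparison with the closest studies**

| | Unequal parties | One piece each | Many VWs | Allocation guarantee |
|---|---|---|---|---|
| Moving knife [4] | No | Yes | No | Exact |
| Unequal shares [5, 6] | Yes | No | No | Exact |
| Universal words [7] | Yes | Yes | No | In terms of $\sum_j k_j$ |
| HetPipe [1] | Yes | Yes | Yes | Empirical |
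| This paper | Yes | Yes | Yes | $\lfloor Z\rfloor-5$ VWs |

## 3 System Overview

The model has layers $1,\dots,L$. The *cut* $x\in\{0,\dots,L\}$ lies after layer $x$, and $a(x)$ is the size of the data that crosses it. The stage $(x,y]$ consists of layers $x+1,\dots,y$. It *fits* GPU $j$ if it meets the target time and the memory limit on that GPU. We need only one property of this relation.

**Assumption 1 (Smaller stages fit).** *If $(x,y]$ fits GPU $j$, then so does every stage $(x',y']\subseteq(x,y]$ with $a(x')\le a(x)$ and $a(y')\le a(y)$.*

The assumption holds when stage time is the sum of arbitrary GPU-specific layer times and of transfer times that are nondecreasing in the two cut sizes. It also holds for memory when each stage is provisioned for $N_m$ minibatches. This is a conservative form of the cost model in [1]. It takes no discount for neighbors on the same node, or for late stages that hold fewer minibatches. As in that partitioner, parameter synchronization is not part of the stage time.

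A *VW* is a partition of the model into stages, together with distinct GPUs that those stages fit. The *depth* $k_j$ of GPU $j$ is the least number of stages in a partition whose stages all fit $j$. Its *worth* is $1/k_j$, and the worth of a set of GPUs is the sum of their worths. GPUs that have no such partition have worth zero and are ignored.

For each GPU, we compute one such *reference partition* by a shortest path computation. The right ends of its $k_j$ stages are the *marks* of $j$. Let $r_j(x)$ be the number of marks of $j$ that are at most $x$. For $x<L$, let $g_j(x)$ be the first mark of $j$ greater than $x$, and put $g_j(L)=L$. Then $r_j$ is nondecreasing, $r_j(0)=0$, $r_j(L)=k_j$, and
$$r_j(x)\le k_j-1,\qquad r_j(g_j(x))=r_j(x)+1\qquad\text{for }x<L. \tag{1}$$

A *chain* is a sequence $P=(j_1,\dots,j_m)$ of distinct GPUs. Its *reach* is $g_{j_m}(\cdots g_{j_1}(0)\cdots)$, and it is *complete* if its reach is $L$. The resource allocator finds disjoint complete chains. The model partitioner then turns each of them into a VW.

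**Lemma 1.** *The GPUs of a complete chain contain a VW.*

*Proof.* The layers in $(x,g_j(x)]$ lie in one reference stage of $j$. Hence we can cover the model by reference stages of distinct GPUs of the chain. Take a minimal subcover $(x_1,y_1],\dots,(x_m,y_m]$, ordered from left to right. By minimality, both endpoint sequences strictly increase, and $x_{i+1}\le y_i<x_{i+2}$ whenever these are defined.

Put $u_0=0$ and $u_m=L$. For $0<i<m$, let $u_i$ be whichever of $x_{i+1}$ and $y_i$ has the smaller cut size. Then $(u_{i-1},u_i]$ is a nonempty subset of $(x_i,y_i]$, with $a(u_{i-1})\le a(x_i)$ and $a(u_i)\le a(y_i)$. Assumption 1 applies. ∎

Our arguments about chains use only the reference partitions. They remain valid for arbitrary partitions, with $k_j$ denoting the number of stages.

## 4 Pipelined Model Parallelism Within a VW

**Equal Depths:** We first record the moving knife argument [4].

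**Lemma 2.** *Any $k$ GPUs of depth at most $k$ contain a complete chain.*

*Proof.* At reach $x<L$, append the unused GPU with the largest $g_j(x)$. By (1), this raises $r_j$ of the reach for every GPU $j$ that was unused before the step. If all $k$ steps are taken, the last GPU ends with $r_j\ge k\ge k_j$, so the reach is $L$. ∎

**The Race:** With unequal GPUs, the one that goes farthest may also be the most valuable, so progress must be weighed against cost. Give each GPU a *price* $t_j>0$, and write $t(\cdot)$ for the total price of a set or chain.

The *race* maintains a clock, a chain called the *leader*, and a queue of chains with due times. At time 0, the empty chain becomes the leader. The clock then advances under two rules.

1. When a chain $P$ becomes the leader at time $c$, the race stops and returns $P$ if $P$ is complete. Otherwise, for each $j\notin P$, the extension $Pj$ enters the queue with due time $c+t_j$.
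2. A queued chain leaves the queue at its due time. It becomes the leader if its reach exceeds that of the current leader. Chains with equal due times are processed in any order.

This is Dijkstra's algorithm [16], except that a path may not reuse a GPU. It need not find the cheapest complete chain. There are at most $L+1$ leaders, since their reaches increase.

Let $C$ be the stopping time. If the queue empties first, we put $C=\infty$ and let the last leader remain forever. For $c<C$, let $P(c)$ be the leader after all events at time $c$, and let $X(c)$ be its reach. Put $X(c)=L$ for $c\ge C$. A chain is due exactly at its price, so $t(P(c))\le c$, with equality at only finitely many times.

**Bounding Absence:** The analysis rests on the fact that no GPU can stay out of the leader for long.

**Lemma 3.** *For every GPU $j$ and every finite $y\le C$, the set $\{c\in[0,y):j\notin P(c)\}$ has measure at most $t_j\,r_j(X(y+t_j))$. Consequently, for every set $U$ of GPUs,*
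$$\int_0^y t\big(U\setminus P(c)\big)\,dc\;\le\;\sum_{j\in U}t_j^2\,r_j\big(X(y+t_j)\big). \tag{2}$$

*Proof.* Suppose $j\notin P(c)$. When $P(c)$ became the leader, its extension by $j$ was queued with due time at most $c+t_j$. Hence $X(c+t_j)\ge g_j(X(c))$, and (1) gives
$$r_j(X(c+t_j))\ge r_j(X(c))+1.$$

Now let $c_1<\dots<c_m$ be points of the set that are congruent modulo $t_j$. Since $c_{i+1}\ge c_i+t_j$ and $X$ is nondecreasing, we obtain $m\le r_j(X(c_m+t_j))\le r_j(X(y+t_j))$. Integrating over the residues in $[0,t_j)$ proves the first claim. Multiplying it by $t_j$ and summing over $U$ gives (2). ∎

**Forming One VW:** We can now say when a set of GPUs is sufficient.

**Theorem 1.** *A set of $n$ GPUs contains a VW if either of the following holds.*

*(a) All depths are at least 2, and $\sum_j 1/(k_j-1)>2-2^{1-n}$.*

*(b) There are numbers $0<t_j\le\tau\le1$ with $t_j(k_j-1)\le1$ and $\sum_jt_j\ge1+8\sqrt\tau$.*

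*In particular, worth $1+8/\sqrt{k}$ suffices when all depths are at least $k$.*

*Proof.* Consider arbitrary prices with total $T$, and suppose that the race never stops. Let $0=\sigma_0<\dots<\sigma_M=T$ be the distinct subset sums of the prices, so that $M\le2^n-1$. For $c\in[\sigma_{i-1},\sigma_i)$ we have $t(P(c))\le\sigma_{i-1}$. By (1), (2) and the Cauchy–Schwarz inequality,
$$\sum_jt_j^2(k_j-1)\ge\int_0^T\big(T-t(P(c))\big)\,dc\ge\frac{T^2}2+\sum_{i=1}^M\frac{(\sigma_i-\sigma_{i-1})^2}2\ge\frac{T^2}{2-2^{1-n}}. \tag{3}$$
With $t_j=1/(k_j-1)$, the left side equals $T$, so $T\le2-2^{1-n}$. Under (a), the race must therefore stop, and Lemma 1 gives a VW. Part (b) is proved in Appendix A.2. ∎

**Throughput of a VW:** To isolate the cost of contiguity, ignore memory and communication and let the model be the divisible interval $[0,1]$. GPU $j$ takes time $\mu_j(I)$ on an interval $I$, where $\mu_j$ is a finite, nonzero, non-atomic measure. Its standalone throughput is $s_j=1/\mu_j([0,1])$. Ideal DP would achieve $S=\sum_js_j$. Let $\rho=\max_js_j/S$.

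**Corollary 1.** *There is a partition, with at most one interval per GPU, in which every stage time is at most*
$$\frac1S\,\min\big\{2-2^{1-n},\;1+12\sqrt\rho\big\}.$$

*Proof.* For a target $\theta$, put $t_j=\theta s_j$. Cut $[0,1]$ into $k_j=\lceil1/t_j\rceil$ reference stages of $\mu_j$-measure at most $\theta$. The cells of the common refinement serve as layers. Note that $t_j(k_j-1)<1$. If some $k_j=1$, we are done.

Otherwise $\sum_j1/(k_j-1)>\theta S$, so Theorem 1(a) applies with $\theta S=2-2^{1-n}$. For the second bound, we may assume $\theta S=1+12\sqrt\rho\le2$. Then Theorem 1(b) applies with $\tau=2\rho$. ∎

In the language of fair division, a chore can always be divided into connected pieces so that an agent with share $w_j$ bears at most a fraction $(2-2^{1-n})w_j$ of her total cost.

## 5 Data Parallelism with Multiple VWs

To form many VWs, each must consume little more than one unit of worth. From here on, the price of a GPU is its worth, $t_j=1/k_j$.

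**Choosing from a Large Pool:** A larger pool already lets the race find a cheaper VW.

**Lemma 4.** *On GPUs of total worth $Z\ge2$, the race returns a complete chain of worth less than $Z-\sqrt{Z^2-2Z}$.*

*Proof.* Let $y=Z-\sqrt{Z^2-2Z}$, so that $\int_0^y(Z-c)\,dc=Z$. Suppose $C\ge y$, and apply (2) to all GPUs. The left side exceeds $Z$, because $t(P(c))<c$ almost everywhere. The right side is at most $\sum_jt_j^2k_j=Z$, a contradiction. ∎

The excess over one unit is about $1/(2Z)$. Summed over successive VWs, this gives a logarithmic loss. A constant loss requires a summable excess.

**Workings of Checkpoints:** By Lemma 3, each GPU is absent from the leader for at most one unit of time. If the race lasts until time $1+\delta$, then *every* GPU must spend time at least $\delta$ in the leader. We make this difficult by forcing successive leaders to descend from a few common prefixes. GPUs outside these prefixes can then appear only in a short suffix.

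Suppose all prices are at most $\tau$. Fix a period $h>0$ and an integer $q\ge1$. We add a third rule, executed at times $h,2h,\dots$ before any chain due at that time leaves the queue.

3. At a checkpoint at time $c$, all due times lie in $[c,c+\tau)$. Divide this interval into $q$ equal half-open slots. In each nonempty slot, keep one chain of greatest reach, discard the others, and move the due time of the kept chain to the left end of the slot.

A checkpoint replaces a queued chain only by one with no smaller reach and no later due time. Hence $X(c+t_j)\ge g_j(X(c))$ still holds whenever $j\notin P(c)$, and Lemma 3 remains valid. The price of a chain may now slightly exceed its due time. The next lemma balances these effects, and its proof is in Appendix A.1.

**Lemma 5.** *Consider GPUs of total worth $T$, each of worth at most $\tau$. Let $B,q\ge1$ be integers, and let $y>1$ satisfy*
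$$\Big(T-q\big(y+(B-1)\tau\big)\Big)(y-1)>\frac{y^2}{2B}. \tag{4}$$
*Then the race with $q$ slots and period $h=y/B$ stops before time $y$. The chain it returns has worth less than $y+(B-1)\tau/q$.*

**Resource Allocation Policy:** The allocator works in rounds, as long as the unallocated GPUs have worth $Z\ge2$. In each round, it finds a complete chain as follows and removes its GPUs from the pool.

- If $Z<400$, it runs the race without checkpoints.
- Otherwise, if the pool has $k$ GPUs of depth exactly $k$ for some $k$, it applies Lemma 2 to them.
- Otherwise, it runs the race with checkpoints on the GPUs of depth greater than $Z/4$. It uses $\tau=4/Z$, $B=\lceil\sqrt Z/3\rceil$, $q=\lceil Z/3\rceil$ and $h=y/B$, where $y$ is a rational number with $5Z^{-3/2}\le y-1\le6Z^{-3/2}$.

## 6 Allocation Analysis

We first bound the cost of one round. A large pool either contains a group of equal depth, which wastes nothing, or has most of its worth in whimpy GPUs, for which checkpoints are cheap.

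**Lemma 6.** *Every round finds a complete chain. It leaves worth at least $\sqrt{Z^2-2Z}$ in the pool. If $Z\ge400$, it leaves worth at least $Z-1-10Z^{-3/2}$.*

*Proof.* For $Z<400$, this is Lemma 4. For $Z\ge400$, it suffices to prove the last bound, because
$$Z-1-10Z^{-3/2}\ge Z-1-\frac1{2Z}\ge\sqrt{(Z-1)^2-1}.$$
In the second case of the policy, the chain has worth at most 1.

In the third case, the GPUs of any one depth have total worth less than 1. Thus, the GPUs of depth greater than $Z/4$ have worth $T\ge3Z/4$, and each has worth at most $\tau$. Since $Z\ge400$,
$$y\le1.001,\qquad(B-1)\tau\le\frac4{3\sqrt Z}\le\frac1{15},\qquad q\le0.34Z.$$
Hence $q(y+(B-1)\tau)\le0.4Z$. The left side of (4) is therefore at least $0.35Z\cdot5Z^{-3/2}=1.75Z^{-1/2}$. The right side is at most $1.51Z^{-1/2}$. By Lemma 5, the race returns a complete chain of worth less than
$$1+6Z^{-3/2}+\frac4{3\sqrt Z}\cdot\frac3Z=1+10Z^{-3/2}.\qquad∎$$

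We now obtain the main result.

**Theorem 2.** *Let $N\ge1$ be an integer. Under Assumption 1, every cluster of worth*
$$Z\;\ge\;N+\min\Big\{5,\;1+\tfrac12\ln N\Big\}$$
*contains $N$ disjoint VWs, which can be found in polynomial time. Moreover, no VW has more stages than the largest depth among its own GPUs.*

*Proof.* Put $\epsilon_i=1/(2i)$ for $2\le i\le400$, and $\epsilon_i=10i^{-3/2}$ for $i>400$. Define
$$b_N=N+1+\sum_{i=2}^N\epsilon_i.$$
We show by induction that worth $Z\ge b_N$ allows $N$ rounds. For $N=1$, this holds because $b_1=2$.

If $2\le N\le400$, then $2b_{N-1}\epsilon_N\ge1$ because $b_{N-1}\ge N$. By Lemma 6, the first round leaves at least
$$\sqrt{(b_{N-1}+\epsilon_N)^2-1}\ge b_{N-1}.$$
If $N>400$, then $Z\ge N>400$, and the first round leaves at least $b_N-1-10N^{-3/2}=b_{N-1}$. This completes the induction. Lemma 1 turns the chains into disjoint VWs.

Since $\epsilon_i\le1/(2i)$ for all $i$, we have $b_N\le N+1+\frac12\ln N$. Also,
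$$b_N-N\le1+\tfrac12\ln400+\int_{400}^\infty10x^{-3/2}\,dx=2+\ln20<5.$$

Suppose a VW has more than $k$ GPUs, where $k$ is the largest depth among them. Lemmas 2 and 1 replace it by a VW on at most $k$ of those GPUs. Repeating this gives the bound on the number of stages.

Finally, with $n$ GPUs there are at most $n$ rounds. Each race creates at most $nL$ queue entries and has fewer than $n$ checkpoints. We may choose $y$ with polynomially many bits, and all times in a race are then rationals with a common denominator of polynomial length. ∎

The bound on the number of stages matters for staleness. Mixing GPUs never requires a deeper pipeline than the weakest member would need among its own kind.

## 7 Worst-Case Clusters

We now examine how tight these guarantees are. All examples have target time 1, no memory limit and no communication cost.

**GPUs That Differ Only in Speed:** Given any depths $k_j$, let $L$ be a common multiple of them, and let each layer take time $k_j/L$ on GPU $j$. Then GPU $j$ has depth $k_j$ and can run at most $L/k_j$ layers. Every VW has worth at least 1, so there are at most $\lfloor Z\rfloor$ disjoint VWs. Thus, for *every* list of depths, Theorem 2 is within five VWs of the best possible guarantee.

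**GPUs That Obstruct One Another:** Consider the Zimin words $W_1=1$ and $W_n=W_{n-1}\,n\,W_{n-1}$. Letter $j$ occurs $m_j=2^{n-j}$ times in $W_n$. Every sequence of distinct letters is a subsequence of $W_n$, as we see by splitting it at the letter $n$ and using induction.

Build a model from consecutive *cells* labeled by the letters of $W_n$. In any partition among distinct GPUs, some GPU $j$ receives an entire cell labeled $j$. To see this, match the order of the GPUs to a subsequence of cells. If no GPU receives its whole matched cell, then by induction each stage ends before the end of its matched cell. The last stage would then not finish the model.

For the divisible model, let a cell labeled $j$ take time 1 on GPU $j$ and time 0 on the others. Then $S=\sum_j1/m_j=2-2^{1-n}$, while some stage takes time at least 1. The first factor in Corollary 1 is therefore exact.

For the layered model, let each cell have two layers. In the $i$-th cell labeled $j$, they take times $1-(i-1)/m_j$ and $i/m_j$ on GPU $j$, and time 0 on the others. No such cell fits GPU $j$, while cutting inside each of them gives stages of time 1. Hence $k_j=m_j+1$, and there is no VW. This shows that Theorem 1(a) is exact.

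The worth of this cluster is $\frac12+\frac13+\frac15+\frac19+\cdots$, which exceeds $1.26$ for large $n$. Adding $N-1$ GPUs of depth 1 gives worth above $N+0.26$ but only $N-1$ VWs. Thus, a positive additive constant is necessary in Theorem 2.

## 8 Related Work

GPipe [2] and PipeDream [3] developed PMP for homogeneous devices. Tarnawski et al. [10] study the partitioning of general operator graphs. Mapping a chain to processors of different speeds is NP-hard when their order may be chosen [11]. For heterogeneous inference, Hu et al. [12] use a dynamic program whose state records the devices already used. These studies optimize a given instance, whereas we bound what every instance can achieve. A particular cluster may support more than $Z$ VWs when its GPUs have complementary strengths, and we do not claim to approximate that optimum. Even recognizing the words that contain all permutations is coNP-complete [9].

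When GPUs differ only in speed, allocation is essentially bin covering with unit fractions. Bar-Noy, Ladner and Tamir [13] obtained an additive constant for the corresponding packing problem. There, the size of an item does not depend on where it is placed. Recent work on indivisible chores gives constant-factor guarantees for unequal shares without contiguity [14], and connected envy-based guarantees for equal shares [15].

Theorem 1(b) is a weighted statement in the spirit of Kleitman and Kwiatkowski [7]. Our checkpoint rule resembles the rounding of dynamic programming states in approximation schemes for knapsack [17]. In those schemes, rounding saves time at the expense of accuracy. Here it improves the guarantee, by limiting how many GPUs the partial solutions can involve.

## 9 Conclusion

We showed that the capacities of heterogeneous GPUs add up under the integration of PMP and DP. A cluster of worth $Z$ supports at least $\lfloor Z\rfloor-5$ VWs that meet a common target, and an efficient allocator finds them. Within one VW, the worst-case price of contiguity is exactly $2-2^{1-n}$. The best additive constant in Theorem 2 lies between $0.26$ and $5$, and its value remains open.

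## A Appendix

### A.1 Proof of Lemma 5

Suppose that $C\ge y$. Then checkpoints $1,\dots,B-1$ take place, at times $h,\dots,(B-1)h$.

At checkpoint $i$, the chain kept in the first slot, if any, leaves the queue immediately. Call the resulting leader $P(ih)$ and the chains kept in the other slots the *survivors* of checkpoint $i$. There are at most $q$ of them. For $i=0$, the empty chain is the only survivor.

The following two statements hold from checkpoint $i$ until the next checkpoint.

- A queued chain with due time $d$ consists of a survivor of checkpoint $i$, followed by GPUs of total price at most $d-ih$.
- The leader at time $c$ consists of a survivor of checkpoint $i$, followed by GPUs of total price at most $c-ih$.

Both hold after the events at time $ih$, when the queue contains only survivors and, possibly, new extensions of $P(ih)$. They are preserved because a chain becomes the leader at its due time, and appending $j$ adds $t_j$ to both its price and its due time.

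Call a GPU *spent* if it belongs to a survivor of one of the checkpoints $1,\dots,B-1$. Just before checkpoint $i+1$, all due times are less than $(i+1)h+\tau$. Hence each survivor of checkpoint $i+1$ extends a survivor of checkpoint $i$ by price at most $h+\tau$. The spent GPUs therefore have total price at most $(B-1)q(h+\tau)$. The set $U$ of all other GPUs satisfies
$$t(U)\ge T-q\big(y+(B-1)\tau\big). \tag{5}$$

For $0\le i<B$ and $c\in[ih,(i+1)h)$, the second statement gives $t(U\cap P(c))\le c-ih$. Applying (2) to $U$, and using $r_j\le k_j=1/t_j$, we obtain
$$t(U)\;\ge\;\int_0^y\big(t(U)-t(U\cap P(c))\big)\,dc\;\ge\;y\,t(U)-\frac{Bh^2}2.$$
Thus $t(U)(y-1)\le y^2/(2B)$. Together with (5), this contradicts (4). Hence $C<y$.

It remains to bound the price. After $i$ checkpoints, the price of a queued chain exceeds its due time by at most $i\tau/q$. Indeed, an extension preserves this difference, and a checkpoint lowers a due time by less than $\tau/q$. At most $B-1$ checkpoints occur before the race stops. The returned chain therefore has price at most $C+(B-1)\tau/q<y+(B-1)\tau/q$. ∎

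### A.2 Proof of Theorem 1(b)

Let $\lambda_i=i(i+1)\tau/2$. We prove the following claim by induction on $i\ge1$.

*Suppose there is no complete chain, and the prices satisfy $0<t_j\le\tau$ and $t_j(k_j-1)\le\lambda_i$. Then their total $T$ is at most $\lambda_i+(3i-2)\tau$.*

The claim is trivial for an empty set of GPUs. Otherwise, run the race without checkpoints, which never stops. For $i=1$, inequality (3) gives $T^2/2\le\lambda_1T$, so $T\le2\tau$ as required.

For $i\ge2$, put $h=\lambda_i-\lambda_{i-1}=i\tau$. Let $P=P(h+\tau)$, and let $x<L$ be its reach. Let $d_j$ be the amount of time in $[0,h)$ that GPU $j$ spends in the leader. Then
$$\sum_jt_jd_j=\int_0^ht(P(c))\,dc\le\frac{h^2}2,$$
and Lemma 3 gives $t_jr_j(x)\ge h-d_j$.

Delete the GPUs of $P$ and the first $x$ layers. The remaining instance has no complete chain, since such a chain could be appended to $P$. Its reference partitions have $k_j'=k_j-r_j(x)$ stages, so $t_j(k_j'-1)\le\lambda_{i-1}+d_j$. The prices
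$$t_j'=\frac{\lambda_{i-1}}{\lambda_{i-1}+d_j}\,t_j\;\ge\;t_j-\frac{t_jd_j}{\lambda_{i-1}}$$
therefore satisfy the hypothesis for $i-1$. Their total $T'$ over the remaining GPUs satisfies
$$T'\ge T-(h+\tau)-\frac{h^2}{2\lambda_{i-1}}=T-h-\tau-\frac{i\tau}{i-1}\ge T-h-3\tau.$$
By induction, $T\le\lambda_{i-1}+(3i-5)\tau+h+3\tau=\lambda_i+(3i-2)\tau$. This proves the claim.

Finally, take the least $i$ with $\lambda_i\ge1$. Then $\lambda_i<1+i\tau$ and $i<1+\sqrt{2/\tau}$. If the GPUs in Theorem 1(b) had no complete chain, the claim would give
$$T<1+(4i-2)\tau<1+2\tau+4\sqrt{2\tau}<1+8\sqrt\tau,$$
contrary to the hypothesis. Hence a complete chain exists, and Lemma 1 gives a VW. ∎
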